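# Wild-Card Run-Off: More Certificates against Data Poisoning from the Same Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based defenses against data poisoning train $k$ base models and let them vote on $m$ classes. Run-Off Election (ROE) was introduced on the grounds that majority vote is wasteful, but it gains certificates on some inputs and loses them on others. We ask whether a defense can gain certificates at a given attack budget $B$ without losing any. We prove that majority vote cannot be improved in this way, even by a rule that reads every logit, and that ROE can.

We propose *Wild-Card Run-Off*, which needs no retraining and, on disjoint partitions, keeps every ROE certificate at budgets of $B$ or more. It certifies budgets about $9/2$ times as large on some close races, and $\Theta(m)$ times as large on other inputs. We show that its first-round test is the best possible. The test disappears when $B>k/6$, and this threshold is sharp up to an additive constant. Deciding from the full ballots which further inputs could be added is coNP-complete.

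## 1. Introduction

A poisoning adversary edits a training set in order to change a prediction. Deep Partition Aggregation (DPA) (Levine & Feizi, 2021) trains $k$ models on disjoint parts of the data and returns the class with the most votes. An inserted or deleted sample reaches only one model, so a large lead certifies the prediction.

Rezaei et al. (2023) observed that this count ignores the models that vote for neither leading class. Their Run-Off Election adds a second round, in which all models use their logits to choose between the two leaders. This raises the certified fraction in most of their experiments with DPA, with its seed-averaged variant DPA\*, and with Finite Aggregation (FA) (Wang et al., 2022a). In a few settings it lowers it.

We study waste in a stricter sense. Fix the trained models and a budget $B$. We call a defense *wasteful* if another aggregation rule certifies every input that it certifies, with the same label, and at least one more. Switching to that rule cannot lower the certified fraction at budget $B$ on any test set. Which defenses are wasteful?

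It turns out that majority vote is not, while the run-off is. ROE eliminates all but two classes, however close the race, so its certificate must protect the winner against elimination. Yet ROE's certificates rely on eliminating a class only when that class is far behind. Our rule gives a *wild card* into the second round to each class whose elimination no nearby certificate relies on.

**Technical challenges.** Admitting every class and electing the head-to-head winner does not work: for $B<k/6-3$, every such rule loses some of ROE's certificates. Moreover, the rule sees only the poisoned votes, so it must honor every certificate that the clean votes might have earned. We handle this with a *guard*, a lower bound on the distance to the vote counts at which an elimination is needed. Every guard yields a certificate. We give one guard in closed form and compute the optimal one in polynomial time.

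**Contributions.**

1. We show that DPA's certificate is never wasteful, and that ROE's is wasteful at every budget $3\le B\le k/2-1$ (Theorem 4.1).
2. We give a rule that keeps all certificates of DPA+ROE and DPA\*+ROE at budgets of $B$ or more (Theorem 3.5), and we quantify what it adds (Section 4.3).
3. We prove that its first-round test is optimal (Theorem 4.4), locate the budget above which no such test is needed (Theorem 4.5), and show that optimality on individual inputs is intractable (Theorem 4.6).

### 1.1. Related work

Ensemble defenses include DPA, FA and bagging (Jia et al., 2021). The Lethal Dose Conjecture (Wang et al., 2022b) concerns optimality up to constants when the base learner may be chosen freely, whereas we fix the models and compare rules input by input. Recent work extends partitioning to text generation (Ghitu & Wicker, 2026) and graphs (Gosch et al., 2026), or strengthens it with white-box information (Mohgaonkar et al., 2026). We know of no earlier black-box rule that provably keeps all of ROE's certificates and also certifies inputs on which ROE can be attacked.

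In social choice, the exact certified radius is studied as the margin of victory (Xia, 2012). Electing the head-to-head winner goes back to Condorcet, and bounding its robustness by pairwise margins is standard; see Hillebrand et al. (2026) for a recent use. Lemma 2.2 is the minimum-distance principle of Hamming (1950), which also underlies the robustness bounds of Bhagoji et al. (2019). Proposition 4.3 uses the familiar exchange of one error for two erasures.

## 2. Preliminaries

**Notation.** Fix a test input and classes $1,\dots,m$, with $m\ge3$. A *ballot* is one model's logit vector. Its entries are distinct, so it ranks the classes. A *profile* $x$ lists the $k$ ballots, and $d(x,y)$ counts the positions where two profiles differ. The *count vector* $N=N(x)$ records how many ballots rank each class first. For $a\ne c$, the first-round and head-to-head gaps are

$$g(a,c)=N_a-N_c+\mathbb 1[c>a],$$

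$$h(a,c)=\#\{\text{ballots with }a\succ c\}-\#\{\text{ballots with }c\succ a\}+\mathbb 1[c>a].$$

A subscript names the profile when needed. We order the classes by their counts, breaking ties toward the smaller index. ROE takes the first two classes $a,s$ and returns $a$ if $h(a,s)>0$, and $s$ otherwise.

**Threat model.** The adversary inserts or deletes at most $B$ samples, where $1\le B<k/2$. Unless FA is mentioned, the partitions are disjoint, as in DPA and DPA\*. We treat the models as black boxes, so the adversary may replace any $B$ ballots. A *rule* is any map from profiles to classes.

**Definition 2.1.** A *certificate at budget $B$* is a family $(A_a)_{a\le m}$ of sets of profiles. It is *sound* if some rule outputs $a$ on every profile within distance $B$ of $A_a$, for every $a$. A sound certificate is *wasteful* if it is strictly contained, class by class, in another sound certificate.

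**Lemma 2.2.** A certificate is sound if and only if $d(x,y)>2B$ whenever $x\in A_a$, $y\in A_b$ and $a\ne b$.

DPA certifies $a$ when $g(a,c)>2B$ for all $c\ne a$. ROE's certificate (Rezaei et al., 2023, Theorem 3.4 and Lemmas 3.5–3.6) can be written as follows.

**Lemma 2.3.** ROE certifies a profile for $a$ at budget $B$ exactly when both conditions hold:

- **(R1)** For all distinct $b,c\ne a$, either $\max\{g(a,b),g(a,c)\}>2B$ or $g(a,b)+g(a,c)>3B$.
- **(R2)** For all $c\ne a$, either $h(a,c)>2B$ or $g(s,c)>2B$ for some $s\notin\{a,c\}$.

Condition (R1) is ROE's *2v1 certificate*. An *extension* is a sound certificate that contains ROE's. A profile is *safe for $a$* if $h(a,c)>2B$ for all $c\ne a$. All proofs are in Appendix A.

## 3. Proposed method: Wild-Card Run-Off

We describe the election for an arbitrary guard, construct two guards, and then calculate the certificate.

### 3.1. The election

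We first collect the counts at which an ROE certificate can rely on eliminating $c$.

**Definition 3.1.** Let $E_c$ be the set of count vectors of profiles that ROE certifies for some $b\neq c$ and in which $g(s,c)>2B$ for some $s\notin\{b,c\}$.

**Definition 3.2 (Guard).** A *guard* assigns to each class $c$ a function $\phi_c$ from count vectors to $\mathbb R\cup\{\infty\}$ such that:

- $\phi_c\le0$ on $E_c$;
- $\phi_c(N')\le\phi_c(N)+1$ whenever $N'$ arises from $N$ by moving one vote.

Given a guard, the election has two rounds.

- **Round 1.** The *finalists* are the classes $c$ with $\phi_c(N)>B$.
- **Round 2.** Return the finalist $a$ with $h(a,c)>0$ for every other finalist $c$. If there is none, return ROE's prediction.

### 3.2. Choice of guard

**A closed-form guard.** Fix $c$. Let $n_1\ge n_2\ge\cdots$ be the counts of the other classes, and let $g_1\le g_2$ be the two smallest gaps $g(c,\cdot)$. For $m\ge4$, put

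$$L=3N_c-2n_1-2n_2+n_3,$$

$$\psi=\min\left\{2B+\frac{N_c-n_1-n_2+n_3}{2},\ \max\left\{\frac{9B-1+L}{5},\ \frac{9B-1+L-2N_c}{3}\right\}\right\}.$$

For $m=3$, put $\psi=-\infty$. Set $\phi^\circ_c=\infty$ if $B>k/6$, and otherwise

$$\phi^\circ_c=\max\left\{B+\frac{g_2}{2},\ \frac{4B+g_1+g_2}{3},\ 4B-n_1-n_2,\ \psi\right\}.$$

**Lemma 3.3.** $\phi^\circ$ is a guard.

The two leading classes have $g_2\ge1$, so they are always finalists. Any other finalist holds a wild card.

**The optimal guard.** Let $\phi^*_c(N)=\min_{\nu\in E_c}\frac12\|N-\nu\|_1$, with value $\infty$ if $E_c$ is empty.

**Lemma 3.4.** $\phi^*$ is a guard, every guard is pointwise at most $\phi^*$, and $\phi^*$ can be computed in time polynomial in $k$ and $m$.

### 3.3. Calculating the certificate

To change the prediction $a$, the adversary must either remove $a$ from the finalists or produce a finalist that beats $a$. We impose one condition against each attack.

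**Theorem 3.5 (Wild-card certificate).** Let $\phi$ be a guard, and let $x$ be a profile with counts $N$ such that:

- **(W1)** $\phi_a(N)>2B$;
- **(W2)** for all $c\ne a$, either $h(a,c)>2B$ or $\phi_c(N)\le0$.

Then Wild-Card Run-Off outputs $a$ on every profile within distance $B$ of $x$.

If $\phi$ is $\phi^\circ$ or $\phi^*$, then (R1) and (R2) imply (W1) and (W2). Moreover, if ROE certifies $x$ for $a$ at any budget $t\ge B$, this same rule outputs $a$ on every profile within distance $t$ of $x$.

For a safe profile only (W1) matters. The next lemma spells it out, using the notation of Section 3.2 with $c=a$.

**Lemma 3.6.** For both guards, (W1) holds in each of these cases:

- (a) $B>k/6$.
- (b) $\max\{g_1,0\}+\max\{g_2,0\}>2B$.
- (c) $n_1+n_2<2B$.
- (d) $m\ge4$, $N_a+n_3>n_1+n_2$, and $L>1+\min\{B,N_a/2\}$.

Case (b) replaces ROE's threshold $3B$ by $2B$. Case (d) can hold at all budgets at once.

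## 4. Evaluation

Our evaluation is theoretical. We determine which defenses are wasteful, how close our rule is to optimal, and how much it gains.

### 4.1. Which defenses are wasteful

**Theorem 4.1.** DPA's certificate is not wasteful at any budget. ROE's certificate is wasteful at every budget $3\le B\le k/2-1$.

A tighter analysis of ROE would not remove the waste, because even its exact robustness can be improved.

**Proposition 4.2.** Consider the rule that returns $a$ if $h(a,c)>0$ for all $c\neq a$ and every two classes other than $a$ have fewer than $2B$ votes in total, and that otherwise follows ROE.

- If ROE is constant within distance $B$ of a profile, this rule agrees with it there.
- This rule outputs $a$ within distance $B$ of every profile that is safe for $a$ and has $n_1+n_2<B$.

For example, suppose $B\le k/3$, every ballot ranks $a$ second, and every other class has fewer than $B/2$ votes. This rule certifies $a$, which ROE does not even predict.

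Logits can also be used with no waste at all.

**Proposition 4.3.**

- (i) At every budget, ROE's certificate has an extension that is not wasteful. For fixed $m$, this extension and its rule can be evaluated with $O(k)$ arithmetic operations.
- (ii) Fix a knockout bracket on the classes. Let $K_a$ contain the profiles in which $a$ wins the bracket on every set of $k-2B$ ballots. Then $(K_a)$ is sound and not wasteful, and $K_a$ contains every profile safe for $a$. For $B>k/6$ it is an extension.

We do not claim that either construction is efficient when $m$ grows.

### 4.2. Optimality

Like (R1), condition (W1) reads only the first-round counts. No weaker test of this kind can certify the safe profiles.

**Theorem 4.4 (Optimal first round).** Let $N$ be the count vector of some profile that is safe for $a$. An extension can certify, for $a$, all such profiles with counts $N$ if and only if $\phi_a^*(N)>2B$. Wild-Card Run-Off with $\phi^*$ does so for all these pairs $(N,a)$ simultaneously.

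A *Condorcet rule* returns $a$ whenever $h(a,c)>0$ for all $c\neq a$. It certifies every safe profile, with no first-round test.

**Theorem 4.5 (Threshold).** If $B>k/6$, every Condorcet rule keeps all of ROE's certificates at budget $B$. If $B<k/6-3$, none does. For FA+ROE, with $kd$ models and any spreading degree $d$, every Condorcet rule keeps all certificates at budgets $B>k/4$.

Of the 25 combinations of dataset, $k$ and $B$ in the DPA+ROE table of Rezaei et al. (2023), 16 have $B>k/6$. In those settings the 2v1 certificate can be dropped.

Reading the full ballots can add further safe profiles, but no polynomial-time certificate finds them all unless P = NP.

**Theorem 4.6.** Given $B$ and a profile that is safe for $a$, it is coNP-complete to decide whether some extension certifies that profile for $a$.

### 4.3. Size of the gain

**Proposition 4.7.** Let $m\ge4$. Suppose $N_a=n+\Delta$ with $\Delta\ge1$, and every other class has $n$ votes.

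- (i) (R1) requires $B\le(2\Delta+1)/3$.
- (ii) For both guards, (W1) holds if $B\le3\Delta-2$. It holds at every budget if $5\Delta>n+2$.
- (iii) If $3\Delta+4\le B\le n/2$, then $\phi^*_a(N)\le2B$.

**Close races.** When the lead is small and the head-to-head gaps are large, DPA certifies a budget of about $\Delta/2$, ROE about $2\Delta/3$, and our rule about $3\Delta$. By (iii) and Theorem 4.4, no first-round test can continue past $3\Delta+3$ while $B\le n/2$.

**Many classes.** Give $a=1$ sixty votes and every other class thirty. Among each rival's thirty ballots, let twenty rank $a$ second and ten rank it last. Then $a$ wins every head-to-head contest two to one. These are the expected counts and head-to-head results of $a$ when its logit has an advantage of $\ln2$ and all logits carry independent standard Gumbel noise. The largest certified budgets, with our rule set to the budget in question, are:

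| $m$ | $k=30(m+1)$ | DPA | ROE | Wild-Card Run-Off |
|---|---|---|---|---|
| 4 | 150 | 15 | 20 | **25** |
| 10 | 330 | 15 | 20 | **55** |
| 43 | 1320 | 15 | 20 | **220** |

The entries follow from $g(a,c)=31$, $h(a,c)=k/3+1$ and Proposition 4.7(ii). ROE's entry is exact, since moving 21 votes from $a$ to two rivals eliminates it. The gain over ROE is the factor $(m+1)/4$.

## 5. Conclusion

At a fixed budget, every improvement on majority vote costs a certificate somewhere, but the run-off can be improved without such a cost. Wild-Card Run-Off does this with the optimal first-round test and the same trained models.

The rule takes $B$ as a parameter, and it may change predictions whose ROE radius is below $B$. This is unavoidable, since keeping all certificates down to budget zero forces a rule to equal ROE. We have run no experiments: the certified fraction at budget $B$ provably cannot fall, but its rise on benchmarks remains to be measured. The optimal first-round test for overlapping partitions is also open.

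## References

- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Ghitu, M. and Wicker, M. Towards poisoning robustness certification for natural language generation. arXiv:2602.09757, 2026.
- Gosch, L., Chen, X., Scholten, Y., and Günnemann, S. Certifying graph neural networks against label and structure poisoning. arXiv:2611.03350, 2026.
- Hamming, R. W. Error detecting and error correcting codes. *Bell System Technical Journal*, 1950.
- Hillebrand, Q., Manurangsi, P., Suppakitpaisarn, V., and Vajanopath, P. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
- Jia, J., Cao, X., and Gong, N. Z. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI, 2021.
- Karp, R. M. Reducibility among combinatorial problems. *Complexity of Computer Computations*, 1972.
- Levine, A. and Feizi, S. Deep partition aggregation: Provable defense against general poisoning attacks. ICLR, 2021.
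- McGarvey, D. C. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.
- Mohgaonkar, A., Gosch, L., Sabanayagam, M., Ghoshdastidar, D., and Günnemann, S. Exact certification of neural networks and partition aggregation ensembles against label poisoning. arXiv:2604.11416, 2026.
- Presburger, M. Über die Vollständigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. 1929.
- Rezaei, K., Banihashem, K., Chegini, A., and Feizi, S. Run-off election: Improved provable defense against data poisoning attacks. ICML, 2023.
- Wang, W., Levine, A., and Feizi, S. Improved certified defenses against data poisoning with (deterministic) finite aggregation. ICML, 2022a.
- Wang, W., Levine, A., and Feizi, S. Lethal dose conjecture on data poisoning. NeurIPS, 2022b.
- Xia, L. Computing the margin of victory for various voting rules. EC, 2012.

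## A. Proofs

### A.1. Preliminaries

The following facts are immediate from the definitions.

- **(F1)** $g(a,c)+g(c,a)=h(a,c)+h(c,a)=1$.
- **(F2)** Replacing one ballot changes each gap by at most 2, and $g(a,b)+g(a,c)$ by at most 3 when $b\neq c$.
- **(F3)** If $b$ precedes $c$ in the order by counts, then $g(b,e)\ge g(c,e)$ and $g(e,b)\le g(e,c)$ for every third class $e$.
- **(F4)** $h(a,c)\le k-2N_c+\mathbb 1[c>a]$, with equality if $a\succ c$ on every ballot not headed by $c$.
- **(F5)** If $h_x(a,c)>2B$ and $h_y(c,a)>2B$, then $d(x,y)>2B$. This follows from (F1) and (F2).

**Proof of Lemma 2.2.** Two balls of radius $B$ meet exactly when their centers are within distance $2B$. A suitable rule exists exactly when balls with different labels are disjoint. ∎

**Proof of Lemma 2.3.** ROE's 2v1 certificate is $\mathrm{dp}[i,j]$, evaluated at the positive parts of the two gaps. It is defined by $\mathrm{dp}[i,j]=\lceil\max(i,j)/2\rceil$ if $\min(i,j)\le1$, and otherwise by

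$$\mathrm{dp}[i,j]=1+\min\{\mathrm{dp}[i-2,j-1],\ \mathrm{dp}[i-1,j-2]\}.$$

Let $f(i,j)=\lceil\max\{i/2,\,j/2,\,(i+j)/3\}\rceil$. It agrees with the base cases, and either step lowers it by at most one. If $i\ge j\ge2$, the first step lowers it by exactly one, because $(j-1)/2\le\lceil2j/3\rceil-1\le f(i,j)-1$. So $\mathrm{dp}=f$, and all 2v1 certificates exceed $B$ exactly when (R1) holds.

ROE's 1v1 certificate exceeds $B$ exactly when the corresponding gap exceeds $2B$. Let $s$ be the first class other than $a$. The second-round certificate requires, for each $c\neq a$, that $h(a,c)>2B$, or that $c\ne s$ and $g(s,c)>2B$. By (F3), this is (R2).

Finally, (R1) puts $a$ among the first two classes, and (R2) with $c=s$ gives $h(a,s)>2B$. So the two conditions imply that ROE predicts $a$. ∎

**Lemma A.1.** We have $\nu\in E_c$ if and only if there is $b\ne c$ such that, with $s,t$ the first two classes other than $b$:

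1. $s\ne c$ and $g(s,c)>2B$;
2. $g(b,t)>2B$ or $g(b,s)+g(b,t)>3B$;
3. $k-2\nu_s+\mathbb 1[s>b]>2B$.

One may take $b$ to be the certified class in Definition 3.1. Under these conditions, $b$ and $s$ are the first two classes, both have gap greater than $2B$ over $c$, and $k\ge6B$.

*Proof.* Take a profile as in Definition 3.1. Condition 1 follows from (F3), and condition 2 from (R1) and (F3). No class other than $b$ precedes $s$, so (R2) gives $h(b,s)>2B$. Condition 3 then follows from (F4).

Conversely, take a profile with counts $\nu$ in which $b$ is first or second on every ballot. Condition 2 and (F3) give (R1). By (F4) and condition 3, $h(b,e)\ge h(b,s)>2B$ for every $e\ne b$, which gives (R2). With condition 1, this shows $\nu\in E_c$.

For the last claim, condition 2 implies that $b$ precedes $t$. If $b$ also precedes $s$, then $g(b,c)\ge g(s,c)>2B$. Otherwise $g(b,s)\le0$, and condition 2 gives $g(b,c)\ge g(b,t)>2B$. Finally, $\nu_s\ge2B$ by condition 1, and $k\ge2\nu_s+2B$ by condition 3. ∎

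In particular, if $B>k/6$, every $E_c$ is empty and ROE certifies only safe profiles.

### A.2. The guards

**Proof of Lemma 3.3.** If $B>k/6$, then $E_c$ is empty and there is nothing to check. Assume $B\le k/6$.

Removing a vote lowers one entry of $(N_c,n_1,n_2,\dots)$ by one, and adding a vote raises one entry by one. So moving a vote changes a linear form in this vector by at most the range of its coefficients. For the forms

$$n_1+n_2,\qquad N_c-n_1-n_2+n_3,\qquad L,\qquad L-2N_c,$$

these ranges are at most $1,2,5,3$. By (F2), $g_2$ changes by at most 2 and $g_1+g_2$ by at most 3. Every term of $\phi^\circ_c$ therefore changes by at most one.

Now let $N\in E_c$, with $b,s$ as in Lemma A.1. Then $g_1\le g_2\le-2B$ and

$$n_2-N_c\ge2B.\tag{1}$$

So the first three terms of $\phi_c^\circ$ are nonpositive. If $m\ge4$, let $e$ be the first class outside $\{b,s,c\}$, which has $n_3$ votes. By condition 2 and (F3), one of two cases holds.

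- **$g(b,e)>2B$.** Then $n_1-n_3\ge2B$. Adding (1) gives $N_c-n_1-n_2+n_3\le-4B$.
- **$g(b,s)+g(b,e)>3B$.** Then $2n_1-n_2-n_3\ge2N_b-N_s-n_3\ge3B-1$. Adding three times (1) gives $9B-1+L\le0$, and hence also $9B-1+L-2N_c\le0$.

In both cases $\psi\le0$. ∎

**Proof of Lemma 3.4.** The quantity $\frac12\|N-\nu\|_1$ is the least number of single-vote moves from $\nu$ to $N$. This gives the first two claims.

To compute $\phi_c^*$, enumerate the classes $b,s,t$ and the counts $\nu_b,\nu_s,\nu_t,\nu_c$, allowing $t=c$. There are $O(m^3k^4)$ choices. Keep those consistent with the order and the three conditions of Lemma A.1. The remaining classes $j$ need only have a prescribed total and satisfy

$$0\le\nu_j\le\nu_t-\mathbb 1[j<t].$$

When these constraints are feasible, a nearest solution is obtained by lowering each $N_j$ that exceeds its cap to that cap, and then only adding or only removing votes until the total is met. Take the minimum distance over all choices. ∎

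### A.3. The certificate

**Proof of Theorem 3.5.** Let $d(x,z)\le B$. By (W1), $\phi_a(N(z))>B$, so $a$ is a finalist at $z$. If $\phi_c(N)\le0$, then $\phi_c(N(z))\le B$, so $c$ is not a finalist. Every other $c\neq a$ has $h_z(a,c)>0$ by (W2) and (F2). The rule therefore returns $a$.

Suppose (R1) and (R2) hold. By (R1), either $g_2>2B$ or $g_1+g_2>3B$. In both cases $\phi_a^*\ge\phi_a^\circ>2B$. If $h(a,c)\le2B$, then (R2) gives $N\in E_c$, so $\phi_c(N)\le0$. This proves (W1) and (W2).

Finally, suppose ROE certifies $x$ at budget $t\ge B$, and let $d(x,z)\le t$. Choose $x'$ with $d(x,x')\le t-B$ and $d(x',z)\le B$. By (F2), $x'$ satisfies (R1) and (R2) at budget $B$. So the rule returns $a$ at $z$. ∎

**Proof of Lemma 3.6.** It suffices to show $\phi^\circ_a>2B$. Case (a) holds by definition. In case (b), one of the first two terms exceeds $2B$, and in case (c) the third does.

In case (d), the first argument of the minimum in $\psi$ exceeds $2B$. If $L>B+1$, then $(9B-1+L)/5>2B$. Otherwise $B\ge L-1$ and $L>1+N_a/2$, so

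$$9B-1+L-2N_a\ \ge\ 6B+4L-4-2N_a\ >\ 6B.$$

Either way $\psi>2B$. ∎

### A.4. Waste

**Proof of Theorem 4.1.** Suppose DPA does not certify $x$ for $a$. Let $b$ be the first class other than $a$, so that $g_x(a,b)\le2B$. Obtain $y$ by giving $b$ first place on $2B$ more ballots, taking ballots headed by $a$ first. If fewer than $2B$ ballots are available, make $y$ unanimous, in which case DPA certifies it for $b$ because $k>2B$.

Otherwise $g_y(b,c)\ge g_x(b,c)+2B>2B$ for every $c\ne a,b$. For $c=a$ there are two cases.

- If $N_a(x)\ge2B$, then $g_y(b,a)=1-g_x(a,b)+4B>2B$.
- If $N_a(x)<2B$, then $N_b(x)\ge1$ and $N_a(y)=0$, so again $g_y(b,a)>2B$.

Thus DPA certifies $y$ for $b$, and $d(x,y)\le2B$. By Lemma 2.2, $x$ cannot be added for $a$.

For ROE, first let $3\le B\le k/6$. Choose $N_1$ so that $3N_1-k+2\in\{2B+1,2B+2,2B+3\}$. Split the other ballots as evenly as possible between classes 2 and 3, and put class 1 second on them. For $a=1$ we have $2B<g_1+g_2\le3B$ and $g_2\le B+2\le2B$. So (R1) fails and Lemma 3.6(b) applies. By (F4),

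$$h(1,c)\ge N_1\ge(8B-1)/3>2B\quad\text{for all }c\ne1.$$

Theorem 3.5 therefore gives a strict extension.

Now let $k/6<B\le k/2-1$. Put $r=k-2B\ge2$. Let $y$ have $\lfloor r/2\rfloor$ ballots beginning $(2,3,1)$, the same number beginning $(3,1,2)$, and all others beginning $(1,2,3)$. Then $h(1,2)$, $h(2,3)$ and $h(1,c)$ for $c>3$ all exceed $2B$. By (F5), $y$ is more than $2B$ away from every profile safe for a class other than 1. ROE certifies only safe profiles at this budget, so $y$ can be added for class 1. It is not already certified, since $h(1,3)=k-4\lfloor r/2\rfloor+1\le2B$. ∎

**Proof of Proposition 4.2.** Suppose ROE outputs $b$ throughout the ball of radius $B$ around $y$, and the new rule outputs $a\ne b$ at some $z$ in that ball. Then $h_z(a,b)>0$, so $h_y(b,a)\le2B$.

Obtain $z'$ from $y$ by replacing $B$ ballots with ballots headed by $a$. Choose ballots headed by $b$ first, then others with $b\succ a$, then any. We have $h_{z'}(b,a)\le0$ and $N_a(z')\ge B$. Since ROE outputs $b$ at $z'$, its finalists are $b$ and some $s\ne a$, each with at least $B$ votes. As $b$ still has votes, every replaced ballot was headed by $b$. Hence $N_b(y)+N_s(y)\ge3B$, and so $N_b(z)+N_s(z)\ge2B$. This contradicts the output $a$ at $z$.

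For the second claim, $B$ replacements leave every $h(a,c)$ positive and raise the total of any two rivals by at most $B$. ∎

**Proof of Proposition 4.3.** (i) Start from ROE's certificate. For $a=1,\dots,m$ in turn, replace $A_a$ by the set of all profiles more than $2B$ away from the other current sets. Each step preserves soundness and shrinks no set. After its step $A_a$ cannot be enlarged, and this stays true as the other sets grow.

Each of these sets depends only on the histogram of the $m!$ rankings. The distance to such a set is a minimum of half $\ell_1$-distances between histograms. For fixed $m$, the sets and their $B$-neighborhoods are therefore defined by fixed first-order formulas over $(\mathbb Z,+,<)$ in the histogram and $B$. Every such formula is equivalent to a fixed Boolean combination of linear inequalities and congruences (Presburger, 1929). It remains only to compute the histogram.

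(ii) Matches are decided by the sign of $h$ on the retained ballots. Two profiles within distance $2B$ share $k-2B$ ballots, so $(K_a)$ is sound. Deleting $2B$ ballots lowers each $h$ by at most $2B$, so $K_a$ contains the profiles safe for $a$. For $B>k/6$ these include all that ROE certifies.

Suppose $x\notin K_a$, so that some $k-2B$ of its ballots elect $b\ne a$. The $m-1$ matches played form a tree on the classes, so some ranking agrees with all their results. Replace the other $2B$ ballots by this ranking. Each of these matches now has gap greater than $2B$ and survives every deletion of $2B$ ballots. The new profile lies in $K_b$, so $x$ cannot be added for $a$. ∎

### A.5. Optimality and gains

**Proof of Theorem 4.4.** If $\phi^*_a(N)>2B$, apply Theorem 3.5. Otherwise choose $\nu\in E_a$ within $2B$ moves of $N$, with $b,s$ as in Lemma A.1. For each class $j$, fix a ballot $\sigma_j$ that begins $(j,a,b)$, with repeated entries dropped. Let $x$ contain $N_j$ copies of $\sigma_j$ and let $y$ contain $\nu_j$ copies, arranged so that $d(x,y)\le2B$.

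By (F4), every $h_x(a,j)$ is as large as the counts $N$ allow. Some profile with these counts is safe for $a$, so $x$ is too.

In $y$, condition 2 gives (R1) for $b$. For $j\ne a,b$, condition 3 and (F4) give $h_y(b,j)>2B$. For $j=a$, condition 1 gives $g_y(s,a)>2B$. So ROE certifies $y$ for $b$. By Lemma 2.2, no extension certifies $x$ for $a$. ∎

**Proof of Theorem 4.5.** If $B>k/6$, ROE certifies only safe profiles, and every Condorcet rule certifies those.

If $B<k/6-3$, put $q=\lfloor k/3\rfloor$ and $(N_a,N_s,N_b)=(q-1,\,q,\,k-2q+1)$, with all other counts zero. A profile with $a$ always first or second is safe for $a$, since $k-2(q+3)>2B$. Moving $2B$ votes from $a$ to $b$ gives a vector that satisfies Lemma A.1 for $c=a$. By Theorem 4.4, no extension contains all safe profiles.

For FA, let $M=kd$. There are $M$ buckets, each used by $d$ models. Consider a contest with votes $v_i\in\{-1,0,1\}$ and lead $\Lambda=\sum_iv_i$. A bucket's poisoning power is the sum of $1+v_i$ over its models, so the average power is $(M+\Lambda)/k$. The 1v1 certificate of Rezaei et al. (2023, Lemma 3.7) exceeds $B$ only if the $B$ largest powers sum to at most $\Lambda$. For $B>k/4$, this forces $\Lambda>(M+\Lambda)/4$, that is, $\Lambda>M/3$.

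Suppose FA+ROE certifies $a$, with other finalist $s$. The head-to-head lead of $a$ over $s$ then exceeds $M/3$, so $N_s<M/3$. Hence $s$ has no first-round 1v1 certificate exceeding $B$. The second-round certificate therefore requires every head-to-head 1v1 certificate of $a$ to exceed $B$. So $a$ still beats every class after any attack, and every Condorcet rule returns it. ∎

**Proof of Theorem 4.6.** By Lemma 2.2, the answer for $x$ is negative exactly when ROE certifies, for another class, some $y$ with $d(x,y)\le2B$. The rankings in $y$ form a short witness, so the problem is in coNP.

We reduce from Set Cover (Karp, 1972). An instance asks whether $2B$ of the sets $X_1,\dots,X_p$ cover $\{1,\dots,u\}$. The target can be made even by adding a new element and its singleton, and we may assume $2\le2B<p$. Put $\ell=p-2B$. The classes, in increasing order of index, are $b,c_1,\dots,c_u,s,a$, followed by dummy classes. The profile $x$ contains:

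- $p$ ballots headed by $a$, the $i$-th of which has $c_j\succ b$ exactly when $j\in X_i$;
- $\ell+B$ ballots headed by each of $b$ and $s$, and $\ell$ headed by each $c_j$;
- padding ballots, each headed by its own dummy class.

Class $a$ is second wherever it is not first.

Take two padding ballots that order $\{b,s,c_1,\dots,c_u\}$ oppositely except for one adjacent pair. Among these classes, they change only that pair's head-to-head gap, by 2 (McGarvey, 1953). Use polynomially many such pairs to arrange

$$h_x(b,c_j)\in\{2B-1,2B\}\ \text{ for all }j,\qquad h_x(b,s)>6B.$$

Then add pairs that order these classes exactly oppositely until $k>2\ell+4B$. By (F4), $x$ is safe for $a$.

Given a cover, replace its $2B$ ballots by $B$ ballots headed by $b$ and $B$ ballots beginning $(s,b)$. Now $b$ and $s$ have $\ell+2B$ votes, and every other class has at most $\ell$. So $b$ has gap greater than $2B$ over every class but $s$, which gives (R1). Also $s$ has gap greater than $2B$ over $a$ and the dummies, $h(b,s)>2B$, and each $h(b,c_j)$ has risen by at least 2. This gives (R2), so ROE certifies the new profile for $b$.

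Conversely, suppose ROE certifies $y$ for $b'\ne a$, with $d(x,y)\le2B$. By (F5) and (R2), $N(y)\in E_a$. By Lemma A.1, the first two classes include $b'$ and each have at least $N_a(y)+2B\ge\ell+2B$ votes. With only $2B$ replacements, these classes must be $b$ and $s$, each gaining $B$ votes. It follows that $N_a(y)=\ell$, so all $2B$ replaced ballots were headed by $a$.

Since $h_y(b,s)>0$, we have $b'=b$. No class other than $b$ has gap greater than $2B$ over $c_j$. So (R2) forces $h_y(b,c_j)>2B\ge h_x(b,c_j)$, and some replaced ballot had $c_j\succ b$. This holds for every $j$, so the replaced ballots give a cover. ∎

**Proof of Proposition 4.7.** Part (i) follows from $g(a,c)\le\Delta+1$. Part (ii) is Lemma 3.6(d) with $L=3\Delta$.

For (iii), take $2B$ votes from $a$. Give $\Delta+1$ of them to a class $s$ and the other $2B-\Delta-1$ to a class $b$. The next class $t$ still has $n$ votes. In the resulting vector $\nu$,

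$$g(s,a)\ge2B+1,\qquad g(b,s)+g(b,t)\ge4B-3\Delta-3>3B,$$

$$k-2\nu_s\ge2n-\Delta-2>2B.$$

So $\nu\in E_a$ by Lemma A.1. ∎
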